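\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}{Problem}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sar}{\texttt{SAR}}
\newcommand{\csar}{\texttt{CompactSAR}}

\title{A Superpolylogarithmic Speedup for Vector--Matrix Multiplication\\
in Binary and Ternary Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

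\begin{abstract}
Inference in a binary or ternary neural network repeatedly multiplies a vector by a fixed weight matrix. Dehghankar, Erfanian and Asudeh showed how to index an $n\times n$ matrix of this kind so that each product takes $O(n^2/\log n)$ time. Even for products modulo~$2$, the best known bound is Williams's $O(n^2/\log^2 n)$ from 2007.

We save more than any power of $\log n$. After $n^{2+o(1)}$ preprocessing time, our first algorithm computes the exact product with any vector of $O(\log n)$-bit integers in time $n^2/2^{(\log n)^{1/4-o(1)}}$. Our second algorithm takes time $n^2/2^{(\log n)^{1/10-o(1)}}$ and stores a ternary matrix, together with its index, in the asymptotically optimal $(\log_2 3+o(1))n^2$ bits. Both algorithms are deterministic, and the bounds hold in the worst case on a word RAM. The time bounds extend to all matrices with $O(\log n)$-bit integer entries, and hence to products over $\mathbb{F}_2$. The main tool is a way to compress lookup tables using graphs of Ruzsa--Szemer\'edi type.
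\end{abstract}

\section{Introduction}

Restricting the weights of a neural network to two or three values is an established way to make it cheaper to run~\cite{ma}. Much of the remaining cost lies in products of activation vectors with weight matrices. When a language model generates text, the vectors arrive one after another, so they cannot simply be batched into a fast matrix--matrix product. The matrices, however, are known in advance and can be preprocessed.

Dehghankar, Erfanian and Asudeh~\cite{dea} exploit this in their algorithms \texttt{RSR} and \texttt{RSR++}. The latter multiplies a vector by an $n\times n$ ternary matrix in $O(n^2/\log n)$ time, using an index of $O(n^2/\log n)$ words. Over a fixed finite semiring, the lookup tables of Williams~\cite{williams} save a second logarithmic factor. Larsen and Williams~\cite{lw} save far more for the Boolean OR--AND product, but that product does not give the sums a network needs. To our knowledge, no algorithm with polynomial preprocessing was known to compute exact products with an arbitrary matrix in $o(n^2/\log^2 n)$ time, over the integers or over any finite field, even for binary matrices and vectors.\footnote{Appendix~\ref{sec:related} reviews earlier work and the origins of the ideas we use.}

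In this paper, we compute exact integer products in time
\[
  n^2\Big/2^{\Omega\left((\log n)^{1/4}/(\log\log n)^{3/4}\right)} .
\]
A table that stores sums of four rows divides the work by four. Its size grows so quickly under repetition that repeating it gains only a logarithmic factor. We show that, when many columns are treated together, the same saving is available from a table only slightly larger than the matrix. This smaller table can be applied to itself many times. A further compression step makes the index negligible next to the matrix, at the price of a smaller speedup. Table~\ref{tab:results} compares the bounds.

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
Algorithm & Vector entries & Preprocessing & Space (bits) & Time per product\\
\midrule
\texttt{RSR++}~\cite{dea} & real & $O(n^2)$ & $O(n^2)$ & $O(n^2/\log n)$\\
Williams~\cite{williams} & finite semiring & $O(n^{2+\eps})$ & $O(n^{2+\eps})$ & $O(n^2/\log^2 n)$\\
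Theorem~\ref{th:main} & $O(\log n)$-bit & $n^{2+o(1)}$ & $n^{2+o(1)}$ & $n^2/2^{(\log n)^{1/4-o(1)}}$\\
Theorem~\ref{th:compact} & $O(\log n)$-bit & $n^{2+o(1)}$ & $(\log_2 3+o(1))n^2$ & $n^2/2^{(\log n)^{1/10-o(1)}}$\\
\bottomrule
\end{tabular}
\caption{Products with a preprocessed $n\times n$ matrix. In the second row, the semiring and $\eps>0$ are fixed. The other rows concern ternary matrices.}
\label{tab:results}
\end{table}

Unlike \texttt{RSR++}, our algorithms read the bits of the vector. Some departure of this kind is necessary, since $n^2/\log n$ is optimal for programs that only form linear combinations of real inputs (Proposition~\ref{prop:real}). Our results are asymptotic. The constants are large, and we report no experiments.

\subsection{Organization and Contributions}

\begin{itemize}[leftmargin=*,itemsep=0pt]
\item Section~\ref{sec:prel} states the problem and reduces it to the case of binary vectors.
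\item Section~\ref{sec:pre} constructs the compressed table and builds a recursive index from it.
\item Section~\ref{sec:inf} presents Shared Atom Reduction (\sar), which attains our main time bound. It then presents \csar, which combines a superpolylogarithmic speedup with asymptotically optimal space.
\item Appendix~\ref{sec:related} covers related work, Appendix~\ref{sec:proofs} contains the deferred proofs, and Appendix~\ref{sec:discuss} discusses limitations and extensions.
\end{itemize}

\section{Preliminaries}\label{sec:prel}

\subsection{Notation}

We write $[Q]=\{1,\dots,Q\}$, $\Nat=\{0,1,2,\dots\}$ and $\log=\log_2$. The \emph{weight} of $\vec u\in\Nat^n$ is the sum $\|\vec u\|_1$ of its entries. Running times refer to a word RAM with $\Theta(\log n)$-bit words and the usual arithmetic operations.

An \emph{atom} from $\Z^d$ to $\Z^{d'}$ is a pair $\pi=(\gamma_\pi,\alpha_\pi)$, where $\gamma_\pi:\Z^d\to\Z$ is a linear form and $\alpha_\pi\in\Z^{d'}$. We identify it with the map $X\mapsto\gamma_\pi(X)\,\alpha_\pi$. A linear map that depends on only $r$ input coordinates is a sum of $r$ atoms. So is a linear map whose values are supported on $r$ fixed output coordinates. Lists of atoms may contain zero or repeated atoms, and a subset of a list means a set of positions in it.

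For a linear map $F$ and a finite set $Z$, the map $F^{\oplus Z}$ sends $(X_z)_{z\in Z}$ to $(F(X_z))_{z\in Z}$.

\subsection{Problem Formulation}

\begin{problem}[\textbf{Integer Vector, Ternary Matrix}]\label{prob:main}
Preprocess $A\in\{-1,0,1\}^{n\times n}$ so that $\vec v\cdot A$ can be computed exactly for any $\vec v\in\Z^n$ with $\|\vec v\|_\infty<2^b$, where $b=O(\log n)$.
\end{problem}

After scaling, this covers fixed-point activations exactly. It also covers real vectors up to an error of $n^{-C}\|\vec v\|_\infty$ per output, for any constant $C$: scale $\vec v$ and round it to $(C+1)\log n+O(1)$ bits.

All identities below have integer coefficients. We therefore keep matrix entries, atom coefficients and partial answers modulo a power of two, of size $n^{O(1)}$, that is large enough to determine the final answer. Each such value occupies $O(1)$ words.

\subsection{Solution Overview}

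Expanding the positive and negative parts of $\vec v$ in binary gives the following.

\begin{proposition}\label{prop:bits}
Every $\vec v$ in Problem~\ref{prob:main} can be written, in $O(bn)$ time, as $\sum_{i<b}2^i(\vec u_i^{\,+}-\vec u_i^{\,-})$ with $\vec u_i^{\,\pm}\in\{0,1\}^n$.
\end{proposition}

It thus suffices to answer $2b$ queries with binary vectors. Our recursion passes through a slightly more general problem.

\begin{problem}[\textbf{Row Sum}]\label{prob:sub}
Preprocess $B\in\Z^{n'\times m'}$ so that $\vec u\cdot B$ can be computed for any $\vec u\in\Nat^{n'}$.
\end{problem}

Direct summation takes $m'\|\vec u\|_1$ additions. To reduce this, split the rows into blocks of $D$ and handle four rows of a block at a time. A table of all such sums is about $D^3$ times larger than $B$. Queries into that table are correspondingly sparser, so a second round would need much longer blocks.

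We replace the factor $D^3$ by $(\log D)^{O(1)}$, apart from correction terms that are rarely read. The queries then become sparser slowly, and one block length $D$ supports $\Theta(\log D/\log\log D)$ rounds. Each round saves a constant factor.

\section{Preprocessing: Building the Index}\label{sec:pre}

The three steps below do not depend on the weight matrix. They produce a list of atoms, which Section~\ref{sec:prealg} applies to the matrix recursively.

\subsection{Step 1: Labeling}

Suppose that one of $Q$ possible maps will be applied to many inputs, indexed by a set $Z$. We want many (map, input) pairs to share one stored value. A labeling specifies which pairs do so.

\begin{definition}[Labeling]\label{def:label}
A \emph{$(Q,\eta)$-labeling} of a finite nonempty set $Z$ consists of a label set $\cK$ and, for each $q\in[Q]$, an \emph{exceptional set} $C_q\subseteq Z$ with $|C_q|\le\eta|Z|$ and an injection $\phi_q:Z\setminus C_q\to\cK$, such that
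\begin{equation}\label{eq:collision}
  \phi_q(z)=\phi_{q'}(z')\ \text{ and }\ q\ne q'
  \quad\Longrightarrow\quad z'\in C_q .
\end{equation}
For $\kappa\in\cK$, we write $M_\kappa=\{(q,z):z\notin C_q,\ \phi_q(z)=\kappa\}$.
\end{definition}

Thus, for $z\notin C_q$, every pair in $M_{\phi_q(z)}$ other than $(q,z)$ has its second component in the small set $C_q$.

\begin{example}\label{ex:label}
Let $Z=(\Z/k\Z)^Q$ and $C_q=\{z:z_q=0\}$. Put $\phi_q(z)=(z-z_qe_q,\,z_q)$, where $e_q$ is the $q$-th unit vector. If $\phi_q(z)=\phi_{q'}(z')=(p,\tau)$ with $q\neq q'$, then $p_q=0$ and $z'=p+\tau e_{q'}$, so $z'\in C_q$. This is a $(Q,1/k)$-labeling with fewer than $k|Z|$ labels, however large $Q$ is.
\end{example}

In this example $|Z|$ is exponential in $Q$, which is too large for us. We shrink it by shifting the lattice points of a ball in nearly orthogonal directions.

\begin{lemma}\label{lem:label}
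Let $Q\ge2$, let $0<\eta\le1$, and let $1/\eps$ be a positive integer. For every integer $h\ge300\,\eps^{-2}\ln(2Q/\eta)$, one can construct in time $h^{O(h)}$ a $(Q,\eta)$-labeling with
\[
  |Z|\le h^{3h}
  \qquad\text{and}\qquad
  |\cK|\le h^3\,\eta^{-1-\eps}\,|Z| .
\]
\end{lemma}

\subsection{Step 2: Atom Sharing}

We merge atoms with the same label by adding their linear forms and, separately, their vectors. This creates many cross terms. By~\eqref{eq:collision}, each cross term reads from or writes to the exceptional set, so all of them together can be cancelled by few atoms.

\begin{lemma}\label{lem:share}
Let $F_1,\dots,F_Q:\Z^d\to\Z^{d'}$, with $d'\le d$, each be given as a sum of $r$ atoms. From a $(Q,\eta)$-labeling of $Z$, one can construct a single list of $r|\cK|$ atoms such that, for every $q$,
\[
  F_q^{\oplus Z}=\sum_{\pi\in S_q}\pi+E_q .
\]
Here $S_q$ is a subset of the list with $|S_q|\le r|Z|$, and the \emph{remainder} $E_q$ is given as a sum of at most $2\eta d|Z|$ further atoms. The construction takes time polynomial in $Q$, $r$, $d$, $|Z|$ and $|\cK|$.
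\end{lemma}

\subsection{Step 3: The Dictionary}

Let $T$ be an integer exceeding a sufficiently large absolute constant. The speedup will be about $2^T$. Set
\[
  \Lambda=T^{20},\qquad D=(2\Lambda)^T,\qquad L=\lceil\log T\rceil,\qquad
  w_i=4^{1-2^i}\quad(0\le i\le L).
\]
A \emph{pattern} is a vector $\vec x\in\Nat^D$ of weight at most $4$. There are at most $(D+1)^4\le(4\Lambda)^{4T}$ patterns. We apply Lemma~\ref{lem:share} to the linear forms given by the patterns, then to their remainders, and so on for $L$ rounds.

\begin{lemma}\label{lem:dict}
In time $2^{O(T^3\log^3T)}$, one can construct an integer $N\le2^{O(T^3\log^3T)}$, a list $\cD=\cD_0\sqcup\dots\sqcup\cD_L$ of atoms from $\Z^{D\times N}$ to $\Z^N$, and a subset $S_{\vec x}\subseteq\cD$ for each pattern $\vec x$, such that:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\vec x\cdot X=\sum_{\pi\in S_{\vec x}}\gamma_\pi(X)\,\alpha_\pi$ for all $X\in\Z^{D\times N}$;
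\item $|S_{\vec x}\cap\cD_i|\le w_iN$ for $0\le i\le L$;
\item $|\cD_i|\le\frac{\Lambda}{16}\,4^{2^i}DN$ for $i<L$, and $|\cD_L|\le(4\Lambda)^{4T}N$.
\end{enumerate}
\end{lemma}

We call $\cD$ the \emph{dictionary}. A sum of four rows of $X$ involves $4N$ entries, whereas (a) uses fewer than $1.3N$ atoms. The size bounds of the later classes $\cD_i$ are larger, but a pattern uses very few of their atoms.

\subsection{Preprocessing Algorithm}\label{sec:prealg}

Put $\sigma=T^4\log^3T$. We call $T$ \emph{admissible} if it is large enough for Lemma~\ref{lem:dict} and $\sigma\le c\log n$, where $c>0$ is a sufficiently small absolute constant. For admissible $T$ we have $(DN)^T\le2^{O(\sigma)}\le n$. Pad $A$ with zeros until $D^T$ divides its number of rows and $N^T$ divides its number of columns. Neither dimension then exceeds $2n$.

The index is the tree built by \texttt{Build}$(A,T)$ in Algorithm~\ref{alg:build}. We call the second argument the \emph{level} of a node. Children from later classes receive lower levels, because they are read less often and need less acceleration. Levels drop by at least one along each edge. Hence the tree has depth at most $T$, and every tiling is exact.

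\begin{algorithm}[ht]
\caption{\texttt{Build}$(B,t)$}\label{alg:build}
\begin{algorithmic}[1]
\IF{$t\le0$}
\STATE Store $B$ as a leaf.
\ELSE
\STATE Partition $B$ into $D\times N$ tiles $B_{k,j}$.
\FOR{$i=0,\dots,L$ and each $\pi\in\cD_i$}
\STATE Form the matrix $B_\pi$ with entries $B_\pi[k,j]=\gamma_\pi(B_{k,j})$.
\STATE Attach \texttt{Build}$(B_\pi,\,t-2^i)$ as the child for $\pi$.
\ENDFOR
\ENDIF
\end{algorithmic}
\end{algorithm}

\subsubsection{Complexity Analysis}

\begin{theorem}\label{th:space}
If $B$ is $n'\times m'$ with $D^T\mid n'$ and $N^T\mid m'$, the matrices in the tree \texttt{Build}$(B,T)$ have at most $T^{O(T)}n'm'$ entries in total. For admissible $T$, the index of $A$ occupies $T^{O(T)}n^2$ words and is built in time $n^2\,2^{O(T^3\log^3T)}=n^{2+o(1)}$.
\end{theorem}

\section{Inference Time: Computing the Product}\label{sec:inf}

\subsection{Query Splitting}\label{sec:split}

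Consider an internal node with an $n'\times m'$ matrix $B$ and a query $\vec u\in\Nat^{n'}$. Cut $\vec u$ into blocks $\vec u^{(k)}$ of length $D$. Greedily write each block as a sum of $\lceil\|\vec u^{(k)}\|_1/4\rceil$ nonzero patterns. For $\pi\in\cD$, let $\vec u_\pi[k]$ be the number of patterns $\vec x$ in the $k$-th sum for which $\pi\in S_{\vec x}$.

The total number $g$ of patterns is at most $\|\vec u\|_1$, so $\|\vec u_\pi\|_1\le\|\vec u\|_1$ for each $\pi$. Moreover, by the construction and Lemma~\ref{lem:dict}(b),
\begin{equation}\label{eq:split}
  g\le\frac{\|\vec u\|_1}{4}+\frac{n'}{D}
  \qquad\text{and}\qquad
  \sum_{\pi\in\cD_i}\|\vec u_\pi\|_1\le g\,w_iN .
\end{equation}

\begin{lemma}\label{lem:correct}
The $j$-th block of $N$ entries of $\vec u\cdot B$ equals $\sum_{\pi\in\cD}(\vec u_\pi\cdot B_\pi)[j]\;\alpha_\pi$.
\end{lemma}

The vectors $\alpha_\pi$ may be dense. Since they do not depend on the query, we apply them only after summing over all row blocks $k$, and their cost is negligible.

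\subsection{\sar}

Algorithm~\ref{alg:sar} applies Lemma~\ref{lem:correct} at each internal node. By induction on the tree, it solves Problem~\ref{prob:sub}.

\begin{algorithm}[ht]
\caption{\sar\ at a node with matrix $B$ and query $\vec u$}\label{alg:sar}
\begin{algorithmic}[1]
\IF{the node is a leaf}
\STATE Return $\sum_{k:\,\vec u[k]>0}\vec u[k]\,B[k,:]$.
\ELSE
\STATE Compute the queries $\vec u_\pi$ of Section~\ref{sec:split}.
\STATE Compute $\vec u_\pi\cdot B_\pi$ recursively for each $\pi\in\cD$.
\STATE Return $\vec u\cdot B$, assembled by Lemma~\ref{lem:correct}.
\ENDIF
\end{algorithmic}
\end{algorithm}

\subsubsection{Complexity Analysis}

Define the \emph{work} of a leaf to be the weight of its query times its number of columns. The work of an internal node is the total work of the leaves below it.

\begin{lemma}\label{lem:work}
A node of level $t\le T$ with an $n'\times m'$ matrix and a query of weight $s$ has work at most
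\[
  m'\Bigl(2^{-t}s+\frac{\Lambda^t}{D}\,n'\Bigr).
\]
In particular, if $t=T$ and the query is binary, the work is at most $2^{1-T}n'm'$.
\end{lemma}

For a binary query at the root, the additions at the leaves therefore take $O(n^2/2^T)$ time. It remains to count the other operations. The tree has at most $(|\cD|+1)^T\le2^{O(\sigma)}$ nodes. At each node, the dimensions and the query weight are $O(n)$. Scanning and splitting the query and assembling the answer thus take $n\,(DN|\cD|)^{O(1)}$ time per node. The total is $n\,2^{O(\sigma)}$, which is $O(n^{3/2})$ when $c$ is small enough. Since $2^T\le\sqrt n$, this is also $O(n^2/2^T)$. Proposition~\ref{prop:bits} now gives the following.

\begin{theorem}\label{th:sar}
For every admissible $T$, \sar\ solves Problem~\ref{prob:main} in worst-case time $O(b\,n^2/2^T)$, using an index of $T^{O(T)}n^2$ words.
\end{theorem}

\subsubsection{The choice of $T$}

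Taking $T=\lceil(C+1)\log\log n\rceil$ gives time $O(n^2/\log^Cn)$ for any constant $C>0$. The largest admissible value is $T=\Theta\bigl((\log n)^{1/4}/(\log\log n)^{3/4}\bigr)$. For this value $b=2^{o(T)}$, and Theorems~\ref{th:space} and~\ref{th:sar} yield our main result.

\begin{theorem}\label{th:main}
With $n^{2+o(1)}$ preprocessing time and space, Problem~\ref{prob:main} can be solved deterministically in worst-case time
\[
  n^2\Big/2^{\Omega\left((\log n)^{1/4}/(\log\log n)^{3/4}\right)} .
\]
\end{theorem}

\subsection{\csar}

The index of \sar\ is larger than the matrix. Our second algorithm stores no leaves. It recovers the sums it needs from a few entries of $A$ and a short list of checksums. We first express a whole run of \sar\ in terms of atoms. Let $n_0=D^T$, $m_0=N^T$ and $d=n_0m_0$, so that $2^T\le d\le2^{O(\sigma)}$.

\begin{lemma}\label{lem:flat}
There are atoms $(\gamma_q,\alpha_q)_{q\in[P]}$ from $\Z^{n_0\times m_0}$ to $\Z^{m_0}$, with $2\le P\le2^{O(\sigma)}$, and numbers $\mu_q(\vec x)\in\Nat$, such that for all $\vec x\in\{0,1\}^{n_0}$ and all $X\in\Z^{n_0\times m_0}$,
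\[
  \vec x\cdot X=\sum_{q}\mu_q(\vec x)\,\gamma_q(X)\,\alpha_q
  \qquad\text{and}\qquad
  \sum_q\mu_q(\vec x)\le2^{1-T}d .
\]
The atoms, and the numbers $\mu_q(\vec x)$ for a given $\vec x$, are computable in time $2^{O(\sigma)}$.
\end{lemma}

\paragraph{The index.}
Set $T=\lfloor(\log n)^{1/10}/(\log\log n)^2\rfloor$. Apply Lemma~\ref{lem:label} with
\[
  Q=P,\qquad \eta=2^{T/2}/d,\qquad 1/\eps=\lceil4(\log d)/T\rceil,
\]
and with the least permitted $h$. Then $h=O(\sigma^3/T^2)=O(T^{10}\log^9T)$, so $h^{O(h)}=n^{o(1)}$. In particular, $d$, $P$ and $|Z|$ are all $n^{o(1)}$. As $\eta^{-\eps}\le d^{\eps}\le2^{T/4}$, we have
\begin{equation}\label{eq:labels}
  |\cK|\le h^3\,2^{-T/4}\,d\,|Z| .
\end{equation}

Cut $A$, implicitly padded with zeros, into vertical strips of $m_0|Z|$ columns. Cut each strip into $n_0\times m_0$ tiles $X_{k,z}$, where $k$ is the row block and $z\in Z$. For each strip, each $k$ and each label $\kappa$, store the checksum
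\[
  y_{k,\kappa}=\sum_{(q,z)\in M_\kappa}\gamma_q(X_{k,z}).
\]
We also keep $A$, the dictionary, the atoms and the labeling.

\paragraph{Answering a query.}
Given a binary vector $\vec u$, cut it into blocks $\vec u^{(k)}$ of length $n_0$ and compute $\mu_{q,k}=\mu_q(\vec u^{(k)})$. For each $q$, list the blocks $k$ with $\mu_{q,k}>0$. Fix a strip and define $Y_{q,z}=\sum_k\mu_{q,k}X_{k,z}$. By Lemma~\ref{lem:flat}, the part of $\vec u\cdot A$ in tile column $z$ of this strip is
\begin{equation}\label{eq:answer}
  \sum_q\gamma_q(Y_{q,z})\,\alpha_q .
\end{equation}
For each $q$, we find the values $\gamma_q(Y_{q,z})$ in two steps.

In \textbf{Step 1}, we go through the listed blocks $k$. For $z\in C_q$, we compute $Y_{q,z}$ from the entries of $A$. For $z\notin C_q$, we compute only the number $\bar y_{q,z}=\sum_k\mu_{q,k}\,y_{k,\phi_q(z)}$.

In \textbf{Step 2}, we evaluate $\gamma_q(Y_{q,z})$ directly for $z\in C_q$. For $z\notin C_q$, linearity gives
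\[
  \gamma_q(Y_{q,z})=\bar y_{q,z}-\sum_{(q',z')\in M_{\phi_q(z)}\setminus\{(q,z)\}}\gamma_{q'}(Y_{q,z'}).
\]
Every $z'$ in this sum lies in $C_q$ by Definition~\ref{def:label}, so $Y_{q,z'}$ is known from Step~1. Finally, we evaluate~\eqref{eq:answer}.

\subsubsection{Complexity Analysis}

There are $O(n/(m_0|Z|))$ strips and $O(2^{-T}d\,n/n_0)$ pairs $(q,k)$ with $\mu_{q,k}>0$. For one strip and one such pair, Step~1 takes time $O(\eta|Z|d+|Z|)=O(2^{T/2}|Z|)$. The product of these three quantities is $O(n^2/2^{T/2})$. Computing the $\mu_{q,k}$ takes $n^{o(1)}$ time per row block. Step~2 and~\eqref{eq:answer} take $n^{o(1)}$ time per strip. A binary query thus takes $O(n^2/2^{T/2})$ time and $n^{1+o(1)}$ working space.

By~\eqref{eq:labels}, there are $O(h^3\,2^{-T/4}n^2)$ checksums. Each has $O(\log n)$ bits and is computed in time $O(Pd)=n^{o(1)}$. The factors $h^3$, $\log n$ and $b$ are all $2^{o(T)}$.

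Finally, we store $A$ by packing each group of $a=\lceil\log n\rceil$ ternary digits into $\lceil a\log3\rceil$ bits. This takes $(\log3+o(1))n^2$ bits and, with a table of powers of $3$, gives constant-time access to entries.

\begin{theorem}\label{th:compact}
After $n^{2+o(1)}$ preprocessing time, \csar\ solves Problem~\ref{prob:main} deterministically in worst-case time
\[
  n^2\Big/2^{\Omega\left((\log n)^{1/10}/(\log\log n)^{2}\right)} .
\]
The same expression bounds the number of bits it uses beyond a read-only copy of $A$. Its total space is $(\log_23+o(1))\,n^2$ bits.
\end{theorem}

The constant $\log_23$ is optimal, since products with the unit vectors distinguish all $3^{n^2}$ ternary matrices.

\section{Conclusion}

Preprocessing a weight matrix can speed up exact vector--matrix products by more than any power of $\log n$. This remains true when the index is negligible in size compared with the matrix. We do not know whether a factor $n^{\Omega(1)}$ can be saved, or whether small dictionaries of this kind are useful at the dimensions of present-day networks.

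\appendix

\section{Related Work}\label{sec:related}

\paragraph{Logarithmic savings.}
Saving a logarithmic factor by sharing partial sums goes back to Lupanov~\cite{lupanov} and the Four Russians algorithm~\cite{four}. For real vectors and a matrix over a fixed finite alphabet, the bound $O(n^2/\log n)$ appears in the work of Savage~\cite{savage} and in the Mailman algorithm~\cite{mailman}. The papers~\cite{dea,core} develop this approach for quantized networks. Williams~\cite{williams} obtains $O(n^2/\log^2n)$ over fixed finite semirings.

\paragraph{Boolean and structured products.}
Larsen and Williams~\cite{lw} compute OR--AND products in randomized amortized time $n^2/2^{\Omega(\sqrt{\log n})}$. They note that their method depends on the Boolean semiring, and their worst-case variant uses $\exp(O(n^{\eps}))$ preprocessing time. We do not improve their amortized bound for that problem. The truly subquadratic cell-probe structures of~\cite{lw,ckl} are also Boolean. Polynomial savings are known for matrices of bounded VC-dimension~\cite{abm}; see~\cite{aasw} for conditional lower bounds.

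The OMv conjecture~\cite{hkns} rules out polynomial savings for general matrices. Alman and Vassilevska Williams~\cite{avw} recently refuted some of its hinted variants. Our bounds are consistent with the conjecture itself. They are also consistent with the lower bound of~\cite{cgl}, which is nearly quadratic only over exponentially large fields.

\paragraph{Origins of the techniques.}
Definition~\ref{def:label} is essentially a placement delivery array~\cite{pda} from the theory of coded caching~\cite{man}, and Example~\ref{ex:label} is a standard construction there. The connection to Ruzsa--Szemer\'edi graphs appears in~\cite{std,szg}. Building induced matchings from nearly orthogonal shifts is due to Fischer et al.~\cite{flnrrs} and was refined in~\cite{gkk}. Euclidean volume estimates are used for a related purpose in~\cite{ams}. Lemma~\ref{lem:label} adapts these ideas to very small $\eta$.

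Multiplying sums of linear forms and then cancelling the cross terms is familiar from fast matrix multiplication~\cite{pan,schonhage}. Step~2 of \csar\ is the decoding rule of coded caching, and resembles node repair in zigzag codes~\cite{zigzag}. Our contribution is the use of labelings to compress lookup tables (Lemmas~\ref{lem:share} and~\ref{lem:dict}) and the recursive algorithms built on this.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:label}]
Set
\[
  \delta=\eps/12,\qquad \ell=\lceil\ln(8/\eta)\rceil,\qquad R=h^2,\qquad H=R\sqrt{2\ell}.
\]
The hypothesis on $h$ gives $h\ge400$, $h\ge3\ell$ and $\delta^2h\ge2\ln(2Q)$. In particular $\delta h\ge1$, so $h\le\delta H$.

\emph{Directions.}
Choose $a_1,\dots,a_Q\in\{-1,1\}^h$ greedily so that $|\ip{a_q}{a_{q'}}|\le\delta h$ for $q\ne q'$. By Hoeffding's inequality, each chosen vector excludes at most a fraction $2e^{-\delta^2h/2}\le1/Q$ of the cube. All $Q$ choices can therefore be made.

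\emph{The set $Z$.}
Let $Z=\{z\in\Z^h:\|z\|_2\le R\}$. Then $|Z|\le(2h^2+1)^h\le h^{3h}$.

Consider a ball of radius $r\ge R/2$ with any center. The unit cubes centered at its lattice points lie in the concentric ball of radius $r+\sqrt h/2$. The unit cubes centered at the points of $Z$ cover the ball of radius $R-\sqrt h/2$ about the origin. Comparing volumes, the first ball has at most
\[
  \Bigl(\frac rR\Bigr)^h\frac{(1+h^{-3/2})^h}{(1-h^{-3/2}/2)^h}\,|Z|
  \le4\Bigl(\frac rR\Bigr)^h|Z|
\]
lattice points. Consequently, for $y\ge-3/4$,
\begin{equation}\label{eq:ball}
  \text{a ball of squared radius $(1+y)R^2$ has at most $4e^{yh/2}|Z|$ lattice points.}
\end{equation}

\emph{Exceptional sets.}
Let $C_q=\{z\in Z:|\ip{a_q}{z}|\ge H\}$. If $z\in Z$ and $\ip{a_q}{z}\ge H$, then
\[
  \|z-(H/h)a_q\|_2^2\le R^2-H^2/h=(1-2\ell/h)R^2 .
\]
The case $\ip{a_q}{z}\le-H$ is symmetric. By~\eqref{eq:ball}, $|C_q|\le8e^{-\ell}|Z|\le\eta|Z|$.

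\emph{Labels.}
For $z\in Z\setminus C_q$, let $\tau$ be the least integer with $\ip{a_q}{z}+\tau h\ge(1+3\delta)H$. Put $p=z+\tau a_q$ and $\phi_q(z)=(p,\tau)$. The map $\phi_q$ is injective, because $z=p-\tau a_q$. From $h\le\delta H$ and $|\ip{a_q}{z}|<H$ we get
\begin{equation}\label{eq:shift}
  (1+3\delta)H\le\ip{a_q}{p}\le(1+4\delta)H
  \qquad\text{and}\qquad
  0<\tau h\le3H .
\end{equation}
Suppose that also $\phi_{q'}(z')=(p,\tau)$, with $q'\ne q$. Then
\[
  \ip{a_q}{z'}=\ip{a_q}{p}-\tau\ip{a_q}{a_{q'}}\ge(1+3\delta)H-\delta\tau h\ge H .
\]
Hence $z'\in C_q$, which proves~\eqref{eq:collision}.

\emph{Counting labels.}
Let $\cK$ be the set of labels that occur. The points $p$ and $z$ have the same component orthogonal to $a_q$. By~\eqref{eq:shift} and $(1+4\delta)^2\le1+\eps$,
\[
  \|p\|_2^2\le R^2+(1+4\delta)^2H^2/h\le\bigl(1+2(1+\eps)\ell/h\bigr)R^2 .
\]
This bound does not depend on $q$. By~\eqref{eq:ball}, the number of possible points $p$ is at most
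\[
  4e^{(1+\eps)\ell}|Z|\le4(8e)^2\eta^{-1-\eps}|Z|\le1900\,\eta^{-1-\eps}|Z| .
\]
There are at most $3H/h\le3h^{3/2}$ values of $\tau$. Since $5700\le h^{3/2}$, the bound on $|\cK|$ follows.

The construction enumerates $\{-1,1\}^h$ and $[Q]\times Z$, where $Q\le2^h$. Comparisons with rational multiples of $H$ are made exactly by squaring. The total time is $h^{O(h)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:share}]
Let $(\gamma_{q,i},\alpha_{q,i})_{i\in[r]}$ be the atoms of $F_q$. For $\alpha\in\Z^{d'}$, let $\iota_z(\alpha)\in(\Z^{d'})^Z$ have $\alpha$ in block $z$ and zeros elsewhere. For each $(\kappa,i)\in\cK\times[r]$, the list contains the atom given by
\[
  \hat\gamma_{\kappa,i}(X)=\sum_{(q,z)\in M_\kappa}\gamma_{q,i}(X_z),
  \qquad
  \hat\alpha_{\kappa,i}=\sum_{(q,z)\in M_\kappa}\iota_z(\alpha_{q,i}).
\]
Fix $q$. Let $S_q$ consist of the atoms indexed by $(\phi_q(z),i)$ with $z\notin C_q$ and $i\in[r]$. These indices are distinct, and there are at most $r|Z|$ of them. Define $E_q=F_q^{\oplus Z}-\sum_{\pi\in S_q}\pi$.

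We claim that if $X$ vanishes on the blocks in $C_q$, then $E_q(X)$ vanishes on the blocks outside $C_q$. Take $z\notin C_q$ and $\kappa=\phi_q(z)$. By injectivity and~\eqref{eq:collision}, every pair $(q',z')\in M_\kappa$ other than $(q,z)$ has $z'\in C_q$. Therefore $\hat\gamma_{\kappa,i}(X)=\gamma_{q,i}(X_z)$, and $\hat\alpha_{\kappa,i}$ agrees with $\iota_z(\alpha_{q,i})$ outside $C_q$. It follows that, for $z\notin C_q$, block $z$ of $\sum_{\pi\in S_q}\pi(X)$ is $\sum_i\gamma_{q,i}(X_z)\alpha_{q,i}=F_q(X_z)$. This proves the claim.

Let $J$ be the projection that keeps the input blocks in $C_q$ and sets the others to zero. Write $E_q=E_q\circ J+E_q\circ(I-J)$. The first map depends on only $d|C_q|$ input coordinates. By the claim, the values of the second are supported on $d'|C_q|$ output coordinates. So $E_q$ is a sum of $(d+d')|C_q|\le2\eta d|Z|$ atoms. These atoms can be read off the matrix of $E_q$, which is computable in polynomial time.
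\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dict}]
Let $Q$ be the number of patterns. Set $\eps=1/(2T)$ and $\eta_i=w_{i+1}/(2D)$ for $0\le i<L$. Since $2^L<2T$,
\[
  \eta_i^{-1}\le D\,4^{2^L}\le(32\Lambda)^T,
  \qquad\text{so}\qquad
  \eta_i^{-\eps}\le\sqrt{32\Lambda}\le6T^{10}.
\]
A single value $h=O(T^3\log T)$ satisfies the hypothesis of Lemma~\ref{lem:label} for all the $\eta_i$. For large $T$,
\begin{equation}\label{eq:loss}
  2h^3\eta_i^{-\eps}=O(T^{19}\log^3T)\le\Lambda/16 .
\end{equation}

After $i$ rounds, we will have a width $N_i$ and lists $\cD_0,\dots,\cD_{i-1}$ of atoms from $\Z^{D\times N_i}$ to $\Z^{N_i}$ with two properties:
\begin{itemize}[itemsep=0pt]
\item For $j<i$, we have $|\cD_j|\le\frac{\Lambda}{16}4^{2^j}DN_i$.
\item For each pattern $\vec x$, the map $X\mapsto\vec x\cdot X$ is the sum of at most $w_jN_i$ distinct members of each $\cD_j$ and a remainder $E_{\vec x}$. The remainder is a sum of at most $w_iN_i$ atoms.
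\end{itemize}
For $i=0$ take $N_0=1$. The map $X\mapsto\vec x\cdot X$ is then a single atom, and $w_0=1$.

For the next round, take a $(Q,\eta_i)$-labeling of a set $Z$ from Lemma~\ref{lem:label}, and put $N_{i+1}=N_i|Z|$. View a $D\times N_{i+1}$ matrix as $|Z|$ matrices of width $N_i$ placed side by side. Replace each existing atom by $|Z|$ copies, one acting on each of these matrices. The bounds for $j<i$ are preserved, and the remainder becomes $E_{\vec x}^{\oplus Z}$.

Apply Lemma~\ref{lem:share} to the maps $E_{\vec x}$, with $d=DN_i$, $d'=N_i$ and $r=\lfloor w_iN_i\rfloor$. Call the resulting list $\cD_i$. Each pattern uses at most $w_iN_{i+1}$ of its atoms. The new remainder is a sum of at most $2\eta_iDN_{i+1}=w_{i+1}N_{i+1}$ atoms. Using $w_i/w_{i+1}=4^{2^i}$ and~\eqref{eq:loss},
\[
  |\cD_i|\le w_iN_i\cdot h^3\eta_i^{-1-\eps}|Z|
  =2h^3\eta_i^{-\eps}\,4^{2^i}DN_{i+1}
  \le\frac{\Lambda}{16}\,4^{2^i}DN_{i+1}.
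\]
Both properties thus hold for $i+1$.

After $L$ rounds, set $N=N_L\le h^{3hL}=2^{O(T^3\log^3T)}$. Let $\cD_L$ list the atoms of all $Q$ remainders, and add the atoms of $E_{\vec x}$ to $S_{\vec x}$. Then $|\cD_L|\le Qw_LN\le(4\Lambda)^{4T}N$, and (a)--(c) hold. Each round takes time polynomial in $h^h$, $Q$, $D$ and $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:space}]
Let $\Gamma=2(4\Lambda)^4=T^{O(1)}$. By Lemma~\ref{lem:dict}(c) and $2^L\ge T$, we have $|\cD_i|\le(\Gamma/2)^{2^i}DN$ for all $i\le L$. Every level in the tree exceeds $-2T$.

We show by induction that the subtree of a level-$t$ node has at most $\Gamma^{t+2T}$ times as many entries as the node itself. This is clear for a leaf. For an internal node, each child matrix is smaller by a factor $DN$. Since $\sum_{i\ge0}2^{-2^i}<7/8$, the ratio is at most
\[
  1+\sum_{i=0}^L(\Gamma/2)^{2^i}\,\Gamma^{t-2^i+2T}
  \le1+\tfrac78\,\Gamma^{t+2T}\le\Gamma^{t+2T}.
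\]
At the root this gives the factor $\Gamma^{3T}=T^{O(T)}$.

Each entry is computed by evaluating one linear form, in time $O(DN)$. The dictionary takes $2^{O(T^3\log^3T)}$ time and space. For admissible $T$ we have $T^3\log^3T=(\sigma\log T)^{3/4}=o(\log n)$, which gives the stated bounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:correct}]
The block in question is $\sum_k\vec u^{(k)}\cdot B_{k,j}$. Applying Lemma~\ref{lem:dict}(a) to each pattern in the decomposition of $\vec u^{(k)}$ gives
\[
  \vec u^{(k)}\cdot B_{k,j}
  =\sum_{\pi\in\cD}\vec u_\pi[k]\,\gamma_\pi(B_{k,j})\,\alpha_\pi
  =\sum_{\pi\in\cD}\vec u_\pi[k]\,B_\pi[k,j]\,\alpha_\pi .
\]
Now sum over $k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:work}]
Write $\rho_t=\Lambda^t/D$. A leaf has $t\le0$ and work $m's\le m'2^{-t}s$, so it satisfies the bound even without the second term.

Let $1\le t\le T$. The children have $n'/D$ rows and $m'/N$ columns. Those in class $\cD_L$ are leaves, since $2^L\ge T$. By induction and~\eqref{eq:split}, the work divided by $m'$ is at most
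\[
  g\sum_{i=0}^{L}2^{2^i-t}w_i
  \;+\;n'\sum_{i=0}^{L-1}\frac{|\cD_i|}{DN}\,\rho_{t-2^i}.
\]
We have $\sum_i2^{2^i}w_i=4\sum_i2^{-2^i}\le4$. The first term is therefore at most
\[
  4\cdot2^{-t}\Bigl(\frac s4+\frac{n'}D\Bigr)
  \le2^{-t}s+\frac{2n'}{D}
  \le2^{-t}s+\frac{\rho_tn'}2 .
\]
By Lemma~\ref{lem:dict}(c), the second term is at most
\[
  \rho_tn'\cdot\frac{\Lambda}{16}\sum_{i\ge0}\Bigl(\frac4\Lambda\Bigr)^{2^i}
  \le\rho_tn'\cdot\frac{\Lambda}{16}\cdot\frac8\Lambda
  =\frac{\rho_tn'}2 .
\]
Adding the two bounds completes the induction. The last assertion follows from $\rho_T=2^{-T}$ and $s\le n'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Run \texttt{Build}$(X,T)$ on an $n_0\times m_0$ matrix of indeterminates. Each entry $X_\nu[k,j]$ of a leaf $\nu$ is an integer linear form in $X$. The query $\vec x_\nu$ that \sar\ sends to $\nu$ depends only on $\vec x$. The assembly in Lemma~\ref{lem:correct} is linear, with integer coefficients that depend on neither $\vec x$ nor $X$. Hence there are fixed vectors $\alpha_{\nu,j}\in\Z^{m_0}$ with
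\[
  \vec x\cdot X=\sum_{\nu,k,j}\vec x_\nu[k]\;X_\nu[k,j]\;\alpha_{\nu,j}.
\]
For $q=(\nu,k,j)$, put $\gamma_q(X)=X_\nu[k,j]$, $\alpha_q=\alpha_{\nu,j}$ and $\mu_q(\vec x)=\vec x_\nu[k]$. By Theorem~\ref{th:space}, there are at most $T^{O(T)}d\le2^{O(\sigma)}$ such triples. The sum $\sum_q\mu_q(\vec x)$ is exactly the work of the root, which is at most $2^{1-T}d$ by Lemma~\ref{lem:work}. The tree and all the forms and vectors have size $2^{O(\sigma)}$, and they are computed in time polynomial in that bound.
\end{proof}

\section{Discussion}\label{sec:discuss}

\subsection{Limitations}

The parameters of Section~\ref{sec:pre} give a gain only at dimensions far beyond those of current networks. Preprocessing takes $n^{2+o(1)}$ time, compared with $O(n^2)$ for \texttt{RSR++}. The answers are exact only for vectors of finite precision.

The last restriction cannot be removed within the class of algorithms to which \texttt{RSR++} belongs. A \emph{linear straight-line program} starts from the entries of $\vec v\in\mathbb{R}^n$, and each step forms a fixed real linear combination of two earlier values. The following is a standard counting bound (compare~\cite{savage}), included for completeness.

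\begin{proposition}\label{prop:real}
For some $A\in\{0,1\}^{n\times n}$, every linear straight-line program computing $\vec v\cdot A$ has $\Omega(n^2/\log n)$ steps.
\end{proposition}

\begin{proof}
Suppose that $s\le n^2$ steps suffice for every $A$. There are at most $(n+s)^{2s+n}$ ways to choose the operands and the outputs. For each choice, the entries of the computed matrix are $n^2$ polynomials of degree at most $s$ in the $2s$ coefficients. By~\cite{rbg}, $m$ polynomials of degree at most $\Delta$ in $k$ variables over a field have at most $\binom{m\Delta+k}{k}$ zero patterns. A binary matrix is determined by its zero pattern, so $2^{n^2}\le n^{O(s+n)}$.
\end{proof}

\subsection{Generalization}

We used that $A$ is ternary only to bound the size of the answer and to pack its entries. Theorems~\ref{th:sar} and~\ref{th:main}, and the time and extra-space bounds of Theorem~\ref{th:compact}, therefore hold for every matrix with $O(\log n)$-bit integer entries.

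Reducing the answer gives the same bounds modulo any integer of size $n^{O(1)}$. Over $\mathbb{F}_2$, Theorem~\ref{th:main} thus improves the $O(n^2/\log^2n)$ bound of~\cite{williams} and uses less preprocessing. Theorem~\ref{th:compact} gives a structure over $\mathbb{F}_2$ that keeps the matrix read-only and whose query time $t$ and number $r$ of extra bits are both $n^2/2^{(\log n)^{1/10-o(1)}}$. The known lower bound for such structures is $tr=\Omega(n^3/\log n)$ for $n\le r\le n^2/4$~\cite{ckl}, so a wide gap remains.

\end{document}
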